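\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}_{\alpha}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RP}{\mathrm{RP}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Uniform asymptotic normality of minimum R\'enyi pseudodistance estimators under gross errors: a necessary and sufficient condition on the fixed design}}
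\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators based on R\'enyi's pseudodistance (RP) were proposed for linear regression without random covariates so that inference would survive outliers at a small cost in efficiency. In this paper we determine the fixed designs, of any dimension, for which this aim is met in the following setting. The regular errors are normal, and each response is independently an outlier with probability $\varepsilon$. The outliers are arbitrary, except that they lie much more than $\sqrt{\log n}$ standard deviations from the regression function. The estimator is the global maximizer of the RP objective function, with the scale bounded below. Let $\chi$ be the mean relative spectral distance between the information matrices of two random halves of the design. Suppose that $\chi\to0$ and that $\varepsilon$ is below a sharp threshold, which tends to $1/2$ as the tuning parameter $\alpha$ tends to zero. Then, conditionally on typical positions of the outliers, the estimator is asymptotically the one computed without them, its contrasts are uniformly asymptotically normal, and corrected Wald-type tests of a fixed number of restrictions on the coefficients have chi-square limits. Conversely, if $0<\varepsilon<1/2$ and $\chi\not\to0$, this uniform normal limit fails for all small $\alpha$, and no other estimators have such a limit with efficiency arbitrarily close to $1-\varepsilon$. The main tool is a dimension-free comparison theorem, valid for every design: if random halving of the sample preserves the Kullback--Leibler divergence, then it preserves the RP loss over the whole parameter space.
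\end{abstract}

\section{Introduction}

A minimum divergence estimator is judged by two properties: it should be almost as precise as the maximum likelihood estimator (MLE) on regular data, and it should not be misled by outliers. Among the divergences that can be minimized without smoothing the data, R\'enyi's pseudodistance (RP),
\[
R_\alpha(f,g)=\frac{1}{1+\alpha}\log\int f^{1+\alpha}+\frac{1}{\alpha(1+\alpha)}\log\int g^{1+\alpha}-\frac1\alpha\log\int f^\alpha g,\qquad \alpha>0,
\]
is particularly suited to the second purpose. It goes back to Jones et al.\ \cite{Jones}, was studied by Broniatowski et al.\ \cite{Bro}, and tends to the Kullback--Leibler divergence as $\alpha\to0$. Fujisawa and Eguchi \cite{FE} showed that even a large proportion of outliers produces little bias when they lie far in the tails of the model.

Following the work of Ghosh and Basu \cite{GB} on the density power divergence, Castilla, Jaenada and Pardo \cite{CJP} defined minimum RP estimators and Wald-type tests for independent observations with different distributions. Their main application is the multiple linear regression model (MLRM) with a fixed design. They obtained a consistent and asymptotically normal root of the estimating equations when the number $p$ of covariates is fixed, the maximal leverage $h$ is of order $1/n$ and the data are not contaminated. Robustness was assessed by influence functions and simulation. This leaves the practical question open. For which designs do the estimator itself and its tests keep their distribution when a fixed proportion of the responses are gross errors?

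For least squares, Huber \cite{Huber} found an exact design condition: with non-normal errors of finite variance, all contrasts are asymptotically normal if and only if $h\to0$. For M-estimators the conditions we are aware of are only sufficient. They include $hp^2\to0$ in \cite{Huber}, $hp^{3/2}\to0$ in Yohai and Maronna \cite{YM}, the conditions of Portnoy \cite{Portnoy}, and $hn^{1/3}(\log n)^{2/3}\to0$ in Mammen \cite{Mammen}. Lei, Bickel and El Karoui \cite{LBE} reached $p$ proportional to $n$ for strongly convex losses, under further assumptions on the design. Mei, Bai and Montanari \cite{MBM} studied non-convex losses with random covariates and $n\geq Cp\log p$. These papers allow more general regular errors than we do. The RP loss has a difficulty of its own: it is bounded, so the desired root competes with local optima arbitrarily far away.

The aim of this paper is to give an exact design condition for the minimum RP estimators. Split the observations at random into two halves, and let $\chi$ be the expected spectral norm of the difference of their information matrices, normalized by the total information. We assume normal regular errors, gross errors of size much larger than $\sqrt{\log n}$ at independent random positions, and a known lower bound for the scale. Theorem~\ref{th:iff} states that, for a contamination rate in $(0,1/2)$, the condition $\chi\to0$ is necessary and sufficient for the minimum RP estimators to have their nominal normal limit. Here the limit is required for every admissible $\alpha$, uniformly over contrasts, and conditionally on typical positions of the outliers. For designs drawn from a normal distribution the condition is $p/n\to0$, whereas for a balanced one-way layout it is $p\log(2p)/n\to0$.

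The proof rests on Theorem~\ref{th:comp}, which transfers control of the quadratic loss to the bounded RP loss. The effect of random sampling on a loss over a subspace has been studied by Rudelson \cite{Rud} for the square, by Talagrand \cite{Tal90,Tal95}, Dai, Kosov and Temlyakov \cite{DKT} and Dai and Kosov \cite{DK} for other powers, and in \cite{CWW,JLLS} for bounded and more general losses. Those results bound the required sample size in terms of the dimension and of leverages or similar weights. Theorem~\ref{th:comp} instead compares two losses on the same design, and neither the dimension nor a logarithm appears in it. Its proof conditions a thin random sample to avoid a given set, a device related to those of Clarkson and Shor \cite{CS} and Easo, Severo and Tassion \cite{EST}. It also uses the leave-one-out bound on leverages of Cohen et al.\ \cite{Cohen}. Poincar\'e-type inequalities were applied to regression M-estimators in \cite{LBE}.

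Section~\ref{sec:model} describes the model and the estimator, and Section~\ref{sec:comp} presents the comparison theorem. The asymptotic distribution and its converse are given in Section~\ref{sec:asym}, and the Wald-type tests in Section~\ref{sec:wald}. Section~\ref{sec:ex} examines some designs, and Section~\ref{sec:end} concludes. The proofs are collected in the Appendix.

\section{The minimum RP estimator for the MLRM with gross errors}\label{sec:model}

Consider the model
\[
Y_i=\bX_i^T\bb+\sigma e_i,\qquad i=1,\dots,n,
\]
where the fixed $n\times p$ matrix $\X$ with rows $\bX_i^T$ has rank $p$. The design, $p$ and $\bb$ may change with $n$. We shall assume the following conditions.

\begin{description}
\item[G1.] The set $S$ of outliers contains each index independently with probability $\varepsilon$. For $i\notin S$ we have $e_i=z_i$, where $z_1,\dots,z_n$ are independent standard normal variables, independent of $S$.
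\item[G2.] For $i\in S$ we have $|e_i|\ge\Delta_n$, where $\Delta_n$ is a given sequence with $\Delta_n/\sqrt{\log n}\to\infty$. These errors are otherwise arbitrary, and may depend on $\X$, $\bb$, $S$ and all the $z_j$.
\item[G3.] A number $\sigma_0\in(0,\sigma)$ is known. The values $\alpha$, $\varepsilon$, $\sigma$ and $\sigma_0$ do not depend on $n$.
\end{description}

Some separation as in G2 is needed, because outliers close to the regression function cause a bias of order $\varepsilon$ that no estimator can remove, even in the location model.

Up to a constant factor, the objective function of \cite{CJP} is
\begin{equation}\label{eq:H}
H_n^\alpha(\boldsymbol b,s)=\frac1n\sum_{i=1}^n s^{-\frac{\alpha}{1+\alpha}}\exp\Big(-\frac\alpha2\Big(\frac{Y_i-\bX_i^T\boldsymbol b}{s}\Big)^2\Big).
\end{equation}
It tends to infinity if one observation is fitted exactly and $s\to0$; see \cite{KMB} for this phenomenon. This is the reason for G3.

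\begin{definition}
The minimum RP estimator $(\hb,\widehat\sigma_\alpha)$ is any measurable global maximizer of \eqref{eq:H} over $\R^p\times[\sigma_0,\infty)$.
\end{definition}

A maximizer exists. Along a maximizing sequence $s$ is bounded, and we may assume that $s$ converges and that each residual converges in $[-\infty,\infty]$. Some $\boldsymbol b$ realizes all the finite limits, and since the remaining terms of \eqref{eq:H} are positive, it attains the supremum.

Two constants will appear throughout:
\[
c_\alpha=\frac{(1+\alpha)^3}{(1+2\alpha)^{3/2}},\qquad
\varepsilon_\alpha=\Big\{1+\sqrt{1+\alpha}\,(\sigma/\sigma_0)^{\frac{\alpha}{1+\alpha}}\Big\}^{-1}.
\]
The first is the variance factor found in \cite{CJP}. As $\alpha\to0$ we have $c_\alpha\to1$ and $\varepsilon_\alpha\to1/2$. Following Kanamori and Fujisawa \cite{KF}, we estimate the proportion of regular observations by
\[
\widehat\kappa_\alpha=\frac{\sqrt{1+\alpha}}{n}\sum_{i=1}^n\exp\Big(-\frac\alpha2\Big(\frac{Y_i-\bX_i^T\hb}{\widehat\sigma_\alpha}\Big)^2\Big).
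\]

\section{Comparison of the RP loss with the Kullback--Leibler divergence}\label{sec:comp}

Let $V\subset\R^n$ be the column space of $\X$ and $\Pi$ the orthogonal projection onto it. The leverages are $h_i=\Pi_{ii}$, and $h=\max_ih_i$. Let $f_i(\boldsymbol b)$ be the $N(\bX_i^T\boldsymbol b,\sigma^2)$ density. For a regular observation and $s=\sigma$, moving from $\bb$ to $\boldsymbol b$ lowers the expectation of the $i$-th term of \eqref{eq:H} by a constant multiple of
\[
1-\exp\{-\alpha R_\alpha(f_i(\boldsymbol b),f_i(\bb))\}=\rho(v_i),\qquad \rho(t)=1-e^{-t^2/2},
\]
where $v=\sqrt{\alpha/(1+\alpha)}\,\X(\boldsymbol b-\bb)/\sigma\in V$. We call this the RP loss. The corresponding Kullback--Leibler divergence is a multiple of $v_i^2$. The largest relative effects on the two total losses of changing the weights of the observations by $y\in\R^n$ are the seminorms
\[
\|y\|_{\KL}=\sup_{v\in V\setminus\{0\}}\frac{|\sum_iy_iv_i^2|}{\sum_iv_i^2},\qquad
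\|y\|_{\RP}=\sup_{v\in V\setminus\{0\}}\frac{|\sum_iy_i\rho(v_i)|}{\sum_i\rho(v_i)}.
\]
They do not depend on $\alpha$ or $\sigma$, and both are at most $\max_i|y_i|$. Letting $v\to0$ shows that $\|y\|_{\KL}\le\|y\|_{\RP}$.

\begin{definition}
Let $\omega=(\omega_1,\dots,\omega_n)$ be independent symmetric signs. We define
\[
\chi=E\|\omega\|_{\KL}=E\Big\|(\X^T\X)^{-1/2}\Big(\sum_{i=1}^n\omega_i\bX_i\bX_i^T\Big)(\X^T\X)^{-1/2}\Big\|_{\mathrm{op}},\qquad \chi^*=E\|\omega\|_{\RP}.
\]
\end{definition}

Conditioning on $\omega_i$ and applying Jensen's inequality gives $h_i\le\chi$, so that
\begin{equation}\label{eq:hchi}
p/n\le h\le\chi\le1.
\end{equation}
The number $\chi$ can be evaluated by simulating eigenvalues, while $\chi^*$ involves a non-convex optimization over all of $\R^p$. Nevertheless, each controls the other.

\begin{theorem}\label{th:comp}
There is an absolute constant $C$ such that, for all $n$, all $p$ and every design,
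\[
\chi\le\chi^*\le C\chi^{1/6}.
\]
\end{theorem}

\begin{remark}
There is no such comparison for a fixed $y$. Let $p=1$, with $X_i=1$ for $i\le m$ and $X_i=t>0$ for $i>m$, and let $y$ be the indicator of $\{i>m\}$. Then $\|y\|_{\KL}\to0$ as $t\to0$, while $\|y\|_{\RP}\ge1-m/n$. Rows that are invisible in the information matrix can thus dominate the RP loss.
\end{remark}

The theorem extends to all losses of the form $\ell(t)=\int_0^\infty\rho(st)\,d\nu(s)<\infty$, with $\nu$ a positive measure. These include $|t|^q$ for $0<q<2$, and $\log(1+t^2)$.

\begin{corollary}\label{cor:loss}
Let $S$ be as in G1 and $\eta>0$. With probability at least $1-C\chi^{1/6}/\eta$, simultaneously for all such $\ell$ and all $v\in V$,
\[
\Big|\sum_{i\in S}\ell(v_i)-\varepsilon\sum_{i=1}^n\ell(v_i)\Big|\le\eta\sum_{i=1}^n\ell(v_i).
\]
\end{corollary}

To treat noisy data we need a version for functions that are not even and may have a linear term. Put $N(v)=\sum_i\min(v_i^2,1)$. Let $\mathcal F$ be the class of $C^3$ functions with $F(0)=0$ and $|F^{(j)}(t)|\le e^{-|t|}$ for $j=1,2,3$. From now on $\|\cdot\|$ is the Euclidean norm.

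\begin{theorem}\label{th:gen}
If $\chi\le1/16$, there is a map $v\mapsto v^\flat$ from $V$ to $V$, with $\|v^\flat\|^2\le16N(v)$, such that for all $F_1,\dots,F_n\in\mathcal F$,
\[
E\sup_{v\in V\setminus\{0\}}\frac{\big|\sum_i\omega_i\{F_i(v_i)-F_i'(0)v_i^\flat\}\big|}{N(v)}\le C\chi^{1/6},
\]
where $C$ is an absolute constant.
\end{theorem}

\section{Consistency and asymptotic distribution}\label{sec:asym}

We now consider a sequence of designs and write $\chi_n$ for $\chi$. We denote by $\hb^{\,\circ}$ the minimum RP estimator computed after deleting the observations in $S$.

\begin{theorem}\label{th:main}
Assume G1--G3, $\alpha>0$, $0\le\varepsilon<\varepsilon_\alpha$ and $\chi_n\to0$. There are families $\mathcal S_n$ of subsets of $\{1,\dots,n\}$, with $P(S\in\mathcal S_n)\to1$, such that the following holds conditionally on $S=S_n$, for every sequence $S_n\in\mathcal S_n$ and every choice of $\bb$ and of the gross errors.
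\begin{enumerate}
\item $\widehat\sigma_\alpha\to\sigma$ and $\widehat\kappa_\alpha\to1-\varepsilon$ in probability, and $\|\X(\hb-\bb)\|^2=O_P(p)$.
\item $\|\X(\hb-\hb^{\,\circ})\|\to0$ in probability.
\item For fixed $r$ and every sequence of $p\times r$ matrices $\bM$ of rank $r$,
\[
[\bM^T(\X^T\X)^{-1}\bM]^{-1/2}\bM^T(\hb-\bb)\ \overset{L}{\longrightarrow}\ N\Big(\boldsymbol0_r,\frac{c_\alpha\sigma^2}{1-\varepsilon}\boldsymbol I_r\Big).
\]
\end{enumerate}
\end{theorem}

The norm in the second statement is not divided by $\sqrt n$ or $\sqrt p$. The gross errors therefore move all contrasts, simultaneously, by a vanishing fraction of their standard errors. To state the converse we give a name to the property in the third statement.

\begin{definition}
A sequence of estimators $\boldsymbol T_n$ is \emph{uniformly normal with variance factor} $\nu>0$ if there are families $\mathcal S_n$, with $P(S\in\mathcal S_n)\to1$, such that
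\[
\sup\Big|P\Big(\boldsymbol c^T(\boldsymbol T_n-\bb)\le x\,\sigma\sqrt{\nu\,\boldsymbol c^T(\X^T\X)^{-1}\boldsymbol c}\ \Big|\ S\Big)-\Phi(x)\Big|\to0.
\]
Here $\Phi$ is the standard normal distribution function. The supremum is over $S\in\mathcal S_n$, $\bb\in\R^p$, $\boldsymbol c\neq\boldsymbol0_p$, $x\in\R$ and all gross errors satisfying G2.
\end{definition}

\begin{theorem}\label{th:iff}
Assume G1--G3 with $0<\varepsilon<1/2$. For any sequence of designs the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\chi_n\to0$.
\item[(b)] For every $\alpha>0$ with $\varepsilon<\varepsilon_\alpha$, the estimator $\hb$ is uniformly normal with variance factor $c_\alpha/(1-\varepsilon)$.
\item[(c)] For every $\eta>0$, some sequence of estimators is uniformly normal with a variance factor at most $(1+\eta)/(1-\varepsilon)$.
\end{enumerate}
\end{theorem}

The estimators in (c) are arbitrary and may use the values of $\sigma$ and $\varepsilon$. In this sense the RP family succeeds on every sequence of designs on which any method succeeds. The bound on $\varepsilon$ cannot be improved either.

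\begin{theorem}\label{th:break}
Assume G1 and G3, $\varepsilon_\alpha<\varepsilon<1$, $p/n\to0$, and that no $\bX_i$ is zero. With probability tending to one, gross errors satisfying G2 can make $\|\hb-\bb\|$ arbitrarily large.
\end{theorem}

\section{Wald-type tests}\label{sec:wald}

Let $\bM$ be a $p\times r$ matrix of rank $r$, and consider
\[
H_0:\bM^T\bb=\boldsymbol m\quad\text{against}\quad H_1:\bM^T\bb\ne\boldsymbol m.
\]

\begin{definition}
The corrected Wald-type test statistic is
\[
W_n=\frac{\widehat\kappa_\alpha}{c_\alpha\widehat\sigma_\alpha^2}\,(\bM^T\hb-\boldsymbol m)^T[\bM^T(\X^T\X)^{-1}\bM]^{-1}(\bM^T\hb-\boldsymbol m).
\]
\end{definition}

\begin{theorem}\label{th:wald}
In the setting of Theorem~\ref{th:main}, with $r$ fixed, $W_n$ converges in law under $H_0$ to a chi-square distribution with $r$ degrees of freedom. Under alternatives such that
\[
\sigma^{-2}(\bM^T\bb-\boldsymbol m)^T[\bM^T(\X^T\X)^{-1}\bM]^{-1}(\bM^T\bb-\boldsymbol m)\to\lambda<\infty,
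\]
the limit is non-central chi-square with $r$ degrees of freedom and non-centrality parameter $(1-\varepsilon)\lambda/c_\alpha$.
\end{theorem}

\begin{remark}
The statistic of \cite{CJP} for this hypothesis is $W_n/\widehat\kappa_\alpha$. In the same setting its null limit is a chi-square variable divided by $1-\varepsilon$. It has the correct level when $\varepsilon=0$ and rejects too often when $\varepsilon>0$.
\end{remark}

\section{Examples of fixed designs}\label{sec:ex}

\begin{description}
\item[Design 1.] \emph{Small leverages.} The matrix Khintchine inequality \cite[Chapter 4]{Tropp} gives $\chi\le\sqrt{2h\log(2p)}$. Hence $h\log(2p)\to0$ is sufficient. This covers the conditions M1--M2 of \cite{CJP}.

\item[Design 2.] \emph{Fixed-normal design.} The rows are drawn independently from a non-singular centred normal distribution and then held fixed. Since $\chi$ depends only on $V$, we may take the covariance to be the identity. The Gram matrix of $m\le n$ such rows is $m\boldsymbol I_p+O_P(\sqrt{np})$ in spectral norm \cite{DS}. Applying this to the two halves, and using \eqref{eq:hchi}, we find that $\chi_n\to0$ in probability if and only if $p/n\to0$.

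\item[Design 3.] \emph{One-way layout} with $p$ groups of size $m$. Here $h=1/m$, and $\chi$ is the expected maximum modulus of $p$ independent averages of $m$ signs. It tends to zero if and only if $\log(2p)/m\to0$. Indeed, suppose that $m\le C\log(2p)$ along a subsequence. If $m$ is bounded, use $\chi\ge h$. If $m\to\infty$, Cram\'er's theorem shows that each average exceeds a small constant with probability at least $p^{-1/2}$.
\end{description}

With $n=mp$ and $m=\lceil\sqrt{\log p}\,\rceil$, Designs 2 and 3 have the same size, and in both the maximal leverage is asymptotic to $1/m$. Only the first of them satisfies $\chi_n\to0$. The exact condition therefore cannot be expressed through $n$, $p$ and the order of $h$.

\section{Concluding remarks}\label{sec:end}

Under normal regular errors and randomly placed, well separated gross errors, the single spectral quantity $\chi$ decides whether the minimum RP estimators, with the scale bounded below, are uniformly normal with their nominal variance for all admissible $\alpha$. When $\chi\to0$, the corrected Wald-type tests are valid below the breakdown threshold $\varepsilon_\alpha$.

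The necessity statement concerns uniformity over all contrasts, given the positions of the outliers. A single prescribed contrast may require less. We have not treated tests on $\sigma$, a growing number of restrictions, or the computation of the global maximizer. We do not expect the exponent $1/6$ to be optimal, and we do not know whether $\chi^*\le C\chi$ for every design.

\appendix
\section{Proof of Results}

\subsection{Auxiliary results}

Functions and products act on vectors coordinatewise, and $v_K$ is the restriction of $v$ to the coordinates in $K$. We write $\cl(t)=\max(-1,\min(t,1))$, so that $N(v)=\|\cl(v)\|^2$ and $N(v+v')\le2N(v)+2N(v')$. For $v\in V$ and $y\in\R^n$,
\begin{equation}\label{eq:lev}
v_i^2\le h_i\|v\|^2,\qquad\text{and hence}\qquad\|y\|_{\KL}\le\sqrt h\,\|y\|.
\end{equation}
For bounded $T\subset\R^n$ let $\Rad(T)=E\sup_{t\in T}|\langle\omega,t\rangle|$. A \emph{$\tau$-sample} is a random set containing each index independently with probability $\tau$. Up to and including Section~\ref{ap:comp}, $C$ denotes absolute constants. We use the following known facts.

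\begin{description}
\item[F1.] (Symmetrization and contraction, \cite[Chapters 4 and 6]{LT}.) If the $y_i\in[0,1]$ are independent, then $E\sup_{t\in T}|\langle y-Ey,t\rangle|\le\Rad(T)$. If the $f_i$ are $1$-Lipschitz with $f_i(0)=0$, then $\Rad(\{(f_i(t_i))_i:t\in T\})\le2\Rad(T)$.

\item[F2.] (Concentration, \cite[Chapter 6]{BLM}.) If $\|t\|\le R$ on $T$ and $Z=\sup_{t\in T}|\langle\omega,t\rangle|$, then $Ee^{\lambda(Z-EZ)}\le e^{C\lambda^2R^2}$ for $\lambda>0$.

\item[F3.] (Sudakov minoration for signs, \cite[Section 5.3]{TalBook}.) A set of $M$ points of $[-1,1]^n$ at mutual distances at least $x$ has $\Rad\ge C^{-1}\min(x\sqrt{\log M},x^2)$. Consequently, if $T\subset[-1,1]^n$ and $\Rad(T)\le m$, then $T$ contains a $C\sqrt m$-net with at most $e^{Cm}$ points.

\item[F4.] (Entropy bound for VC-subgraph classes, \cite[Sections 2.2 and 2.6]{VW}.) If $W$ is a subspace of dimension at most $d$ and $B$ is a set of coordinates, then $\Rad(\{\cl(w)_B:w\in W\})\le C\sqrt{d|B|}$.

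\item[F5.] (\cite[Chapters 3 and 5]{BLM}.) If $z$ is a standard normal vector and $f$ is real valued and $L$-Lipschitz, then $\operatorname{Var}f(z)\le E\|\nabla f(z)\|^2$ and $P(|f(z)-Ef(z)|>x)\le2e^{-x^2/(2L^2)}$.
\end{description}

\begin{lemma}\label{lem:avg}
Let $K$ be a random element with finitely many values. For each value let $T_K$ be a nonempty set of vectors of norm at most $R$, with $\Rad(T_K)\le m$. Let $T^*$ consist of all vectors $E[t(K)\mid A]$, where $A$ is an event determined by $K$ with $P(A)\ge e^{-x}$, and $t(K)\in T_K$ on $A$. Then $\Rad(T^*)\le m+CR\sqrt x$.
\end{lemma}

\begin{proof}
Take $\omega$ independent of $K$, and put $Z_K=\sup_{t\in T_K}|\langle\omega,t\rangle|$. For fixed $\omega$ and $\lambda>0$, Jensen's inequality gives
\[
|\langle\omega,E[t(K)\mid A]\rangle|\le E_K[Z_K\mid A]\le\lambda^{-1}\big(x+\log E_Ke^{\lambda Z_K}\big).
\]
The right side does not depend on $A$ or $t$. By Jensen's inequality and F2, its mean over $\omega$ is at most $x/\lambda+m+C\lambda R^2$. Now optimize over $\lambda$.
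\end{proof}

\begin{lemma}\label{lem:low}
Let $W\subset\R^n$ be a subspace of dimension at most $d$, where $1\le d\le k/2$. Then
\[
\Rad(\{\cl(w):w\in W,\ N(w)\le k\})\le C\sqrt{dk}.
\]
\end{lemma}

\begin{proof}
For a set $K$ let $l_i(K)=\sup\{w_i^2:w\in W,\ \|w_K\|\le1\}\in[0,\infty]$. For $i\in K$ these are the leverages of the restriction of $W$ to $K$, so $\sum_{i\in K}l_i(K)\le d$. For $i\notin K$ we have $l_i(K\cup\{i\})=l_i(K)/(1+l_i(K))$, read as $1$ if $l_i(K)=\infty$. Thus $\min(l_i(K),1)\le2l_i(K\cup\{i\})$ for all $i$.

Let $K$ be a $\tau$-sample with $\tau=d/k$. Fix $w\in W$ with $N(w)\le k$, and let $I=\{i:|w_i|>1\}$, so that $|I|\le k$. The event $K\cap I=\emptyset$ has probability at least $e^{-2d}$. Let $E'$ denote expectation given this event. For $i\notin I$ we have $\tau E'l_i(K\cup\{i\})=E'[1\{i\in K\}\,l_i(K)]$. Therefore
\[
E'\sum_i\min(l_i(K),1)\le k+2d/\tau=3k,\qquad E'\|w_K\|^2\le\tau k=d.
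\]
By Markov's inequality, with unconditional probability at least $e^{-2d}/2\ge e^{-3d}$,
\begin{equation}\label{eq:goodK}
\sum_i\min(l_i(K),1)\le12k\qquad\text{and}\qquad\|w_K\|^2\le4d.
\end{equation}

Let $T_K$ consist of $0$ and of the vectors $\cl(w)$, with $w\in W$ and $N(w)\le k$, for which \eqref{eq:goodK} holds. If $T_K\neq\{0\}$, the set $B=\{i:l_i(K)>1\}$ has at most $12k$ elements. By F4 its coordinates contribute at most $C\sqrt{dk}$ to $\Rad(T_K)$. For $i\notin B$, the coordinate $w_i$ is a linear functional of $w_K$ with norm $\sqrt{l_i(K)}$. By F1 and the Cauchy--Schwarz inequality, these coordinates contribute at most
\[
2\sqrt{4d}\,\Big(\sum_{i\notin B}l_i(K)\Big)^{1/2}\le C\sqrt{dk}.
\]
Lemma~\ref{lem:avg}, with $R=\sqrt k$ and $x=3d$, completes the proof.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $\mathcal B\subset[-1,1]^n$ satisfy $\|b\|^2\le k$ for $b\in\mathcal B$, and $\Rad(\mathcal B)\le\theta k$. Let $D_i(b,u)$ be $C^1$ functions of two real variables with $D_i(b,0)=0$, $|\partial_bD_i|\le|u|$ and $|\partial_uD_i|\le|b|$. Then
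\[
\Rad\big(\{(D_i(b_i,u_i))_i:b\in\mathcal B,\ u\in V,\ \|u\|^2\le k\}\big)\le C(\sqrt\theta+\sqrt h)\,k.
\]
\end{lemma}

\begin{proof}
By F3, $\mathcal B$ contains a $C\sqrt{\theta k}$-net with at most $e^{C\theta k}$ points. Replacing $b$ by a nearest point $b'$ of the net changes the vector by at most $\|b-b'\|\|u\|\le C\sqrt\theta\,k$ in $\ell_1$ norm.

For fixed $b$, the number $D_i(b_i,u_i)$ is a $1$-Lipschitz function of $b_iu_i$ that vanishes at zero. By F1, the corresponding set has
\[
\Rad\le2\sqrt k\,E\|\Pi(\omega b)\|\le2\sqrt k\Big(\sum_ih_ib_i^2\Big)^{1/2}\le2\sqrt h\,k.
\]
Its vectors have norm at most $\sqrt k$. Apply Lemma~\ref{lem:avg} with $K$ uniform on the net.
\end{proof}

\begin{lemma}\label{lem:dep}
Let $z$ be a standard normal vector, and let $f:\R^n\to[-L,L]^n$ be $L$-Lipschitz. For every bounded $T$,
\[
E\sup_{t\in T}|\langle f(z)-Ef(z),t\rangle|\le CL\Rad(T).
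\]
\end{lemma}

\begin{proof}
The theorem of Bednorz and Lata\l a \cite{BL} gives $T\cup(-T)\subset T_1+T_2$, where $\sup_{t\in T_1}\|t\|_1$ and $E\sup_{t\in T_2}\langle z,t\rangle$ are at most $C\Rad(T)$. The contribution of $T_1$ is at most $CL\Rad(T)$, because $f$ is bounded.

For the convex function $\Gamma(y)=\sup_{t\in T_2}\langle y,t\rangle$, the Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier} states that
\[
E\Gamma(f(z)-Ef(z))\le E\Gamma\big(\tfrac\pi2f'(z)z'\big),
\]
where $z'$ is an independent copy of $z$ and $f'$ is the Jacobian. Given $z$, the vector $f'(z)z'$ is centred normal with covariance at most $L^2I$. So the right side is at most $\frac\pi2LE\Gamma(z')\le CL\Rad(T)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:gen}}

Write $F(v)=(F_i(v_i))_i$ and $V_k=\{v\in V:N(v)\le k\}$. We first construct, for each $k>0$, a map $v\mapsto v^{(k)}$ from $V_k$ to $V$, not depending on $F$, such that
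\begin{equation}\label{eq:level}
\|v^{(k)}\|^2\le8k,\qquad\Rad\big(\{F(v)-F'(0)v^{(k)}:v\in V_k\}\big)\le C\chi^{1/6}k.
\end{equation}

\paragraph{Step 1: the Euclidean ball.} We claim that
\begin{equation}\label{eq:ball}
\Rad\big(\{F(u)-F'(0)u:u\in V,\ \|u\|^2\le8k\}\big)\le C\sqrt\chi\,k.
\end{equation}
The set of the vectors $u^2$ has $\Rad=8k\chi$. The even part of $F_i$ has derivative at most $|t|$ in modulus, so it is a $1$-Lipschitz function of $t^2$. By F1 it contributes at most $C\chi k$.

If $F_i^o$ is the odd part, then $F_i^o(t)-F_i'(0)t=tG_i(t)$, where
\[
G_i(t)=\int_0^1\{(F_i^o)'(st)-F_i'(0)\}\,ds.
\]
This function is even, with $|G_i(t)|\le\min(|t|,2)$ and $|G_i'(t)|\le|t|$. By F1 again, the set $\mathcal B$ of the vectors $G(u)/2$ has $\Rad(\mathcal B)\le C\chi k$. Lemma~\ref{lem:prod}, with $D_i(b,u)=bu$, and the bound $h\le\chi$ give \eqref{eq:ball}.

\paragraph{Step 2: the case $k\le1/(2\chi)$.} Let $v\in V_k$ and $I=\{i:|v_i|>1\}$. By \eqref{eq:lev}, $\|v_I\|^2\le hk\|v\|^2\le\|v\|^2/2$. Hence $\|v\|^2\le2k$ and $v_i^2\le2hk\le1$, so that $\|v\|^2=N(v)$. We take $v^{(k)}=v$, and \eqref{eq:level} follows from \eqref{eq:ball}.

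\paragraph{Step 3: a random decomposition for $k>1/(2\chi)$.} Put $\tau=8\chi\le1/2$, so that $\tau k>4$. If $K'$ is a $\tau$-sample, F1 gives $E\|1_{K'}-\tau\|_{\KL}\le\chi$. So, with probability at least $3/4$,
\begin{equation}\label{eq:thin}
\|y_{K'}\|^2\ge\tfrac\tau2\|y\|^2\quad\text{for all }y\in V.
\end{equation}

For a set $K$, diagonalize the quadratic form $y\mapsto\|y_K\|^2$ on $V$, and let $W_K$ be spanned by the eigenvectors with eigenvalue less than $\tau/2$. Decompose $v\in V$ orthogonally as $v=w+u$, with $w\in W_K$. Then $\|u\|^2\le(2/\tau)\|v_K\|^2$.

Let $K$ be a $\tau$-sample. Fix $v\in V_k$, and let $I=\{i:|v_i|>1\}$. The event $K\cap I=\emptyset$ has probability at least $e^{-2\tau k}$. Given this event, $K$ has the law of $K'\setminus I$. By Markov's inequality, with probability at least $1/4$ we have \eqref{eq:thin} together with
\[
|K'\cap I|\le4\tau k\qquad\text{and}\qquad\|v_{K'\setminus I}\|^2\le4\tau k.
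\]
In that case the forms associated with $K'$ and $K'\setminus I$ agree on a subspace of codimension at most $4\tau k$. So the latter has at most $4\tau k$ eigenvalues below $\tau/2$. Consequently the event
\[
A_v=\{\dim W_K\le4\tau k,\ \|u\|^2\le8k\}
\]
has probability at least $e^{-2\tau k}/4\ge e^{-3\tau k}$. On $A_v$ we also have $N(w)\le18k$. We define $v^{(k)}=E[u\mid A_v]$, which satisfies $\|v^{(k)}\|^2\le8k$.

\paragraph{Step 4: the bound for a fixed $K$.} If $\dim W_K\le4\tau k$, let
\[
T_K=\{F(w+u)-F'(0)u:\ w\in W_K,\ N(w)\le18k,\ u\in V,\ \|u\|^2\le8k\},
\]
and otherwise let $T_K=\{0\}$. Since $|F_i(t)|\le\min(|t|,1)$, these vectors have norm at most $C\sqrt k$.

Put $L=\chi^{-1/12}$ and $b=\cl(w/L)$. Then $\|b\|^2\le18k$, and by Lemma~\ref{lem:low} the set of these $b$ has $\Rad\le C\sqrt\chi\,k$. Write an element of $T_K$ as
\[
\{F(w+u)-F(Lb+u)\}+F(Lb)+\{F(Lb+u)-F(Lb)-F(u)\}+\{F(u)-F'(0)u\}.
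\]
We bound the four contributions to $\Rad(T_K)$ in turn.
\begin{itemize}
\item A coordinate of the first term vanishes unless $|w_i|>L$. It is then at most $e^{-L/2}$ if $|u_i|\le L/2$, and at most $2$ in any case. So this term has $\ell_1$ norm at most $18ke^{-L/2}+64k/L^2\le Ck/L^2$.
\item The second term contributes at most $CL\sqrt\chi\,k$, by F1.
\item The third term, divided by $L$, satisfies the assumptions of Lemma~\ref{lem:prod}, because $|F_i''|\le1$. It contributes at most $CL\chi^{1/4}k$.
\item The fourth term is covered by \eqref{eq:ball}.
\end{itemize}
Thus $\Rad(T_K)\le C\chi^{1/6}k$. The vector $F(v)-F'(0)v^{(k)}$ is the conditional mean, given $A_v$, of an element of $T_K$. Lemma~\ref{lem:avg}, with $x=3\tau k$, now proves \eqref{eq:level}.

\paragraph{Step 5: all levels together.} Let $k_j=2^j\chi^{-1/2}$. If $k_{j-1}<N(v)\le k_j$ for some $j\ge1$, put $v^\flat=v^{(k_j)}$. If $N(v)\le k_0$, put $v^\flat=v$. Since $k_0\le1/(2\chi)$, in both cases $\|v^\flat\|^2\le16N(v)$.

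Let $Z_j$ be the supremum whose mean is bounded in \eqref{eq:level} for $k=k_j$. By F2, $E(Z_j-EZ_j)_+\le C\sqrt{k_j}$. Hence
\[
E\sup_{j\ge1}\frac{Z_j}{k_{j-1}}\le C\chi^{1/6}+C\sum_{j\ge1}k_j^{-1/2}\le C\chi^{1/6}.
\]
If $N(v)\le k_0$, Step 2 gives $N(v)=\|v\|^2$, and so $|v_i|\le\sqrt{hk_0}\le\chi^{1/4}$. By Taylor's formula the ratio in the theorem is then at most $\frac12\|\omega F''(0)\|_{\KL}+\chi^{1/4}$. By F1 the mean of this bound is at most $\chi+\chi^{1/4}$. \qed

\subsection{Proof of Theorem \ref{th:comp} and Corollary \ref{cor:loss}}\label{ap:comp}

The lower bound follows from $\|y\|_{\KL}\le\|y\|_{\RP}$. The upper bound is trivial for $\chi>1/16$, since $\chi^*\le1$. Otherwise apply Theorem~\ref{th:gen} with $F_i=\rho/C$, noting that $\rho'(0)=0$ and
\begin{equation}\label{eq:equiv}
\tfrac13\min(t^2,1)\le\rho(t)\le\min(t^2,1).
\end{equation}
By F1, $P(\|1_S-\varepsilon\|_{\RP}>\eta)\le\chi^*/\eta$. Outside this event the inequality of the corollary holds for every loss $t\mapsto\rho(st)$, and it remains to integrate in $s$. \qed

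\subsection{Proof of Theorem \ref{th:main}}

By equivariance we may take $\bb=\boldsymbol0_p$ and $\sigma=1$, so that $\sigma_0<1$. Constants $c,C>0$ may now depend on $\alpha$, $\varepsilon$ and $\sigma_0$. Put $\kappa=1-\varepsilon$, $\delta_i=1\{i\notin S\}$ and $\eta_n=\chi_n^{1/12}$. Let $\mathcal S_n$ consist of the sets $S$ for which
\begin{equation}\label{eq:goodS}
\|\delta-\kappa\|_{\RP}\le\eta_n,\qquad\Big|n^{-1}\sum_i\delta_i-\kappa\Big|\le\eta_n.
\end{equation}
By F1, Theorem~\ref{th:comp} and \eqref{eq:hchi}, $P(S\in\mathcal S_n)\to1$. We fix $S=S_n\in\mathcal S_n$ for the rest of the proof. In particular, $\|\delta-\kappa\|_{\KL}\le\eta_n$.

Let $a=\alpha/(1+\alpha)$ and $q(t,s)=s^{-a}\exp(-\alpha t^2/(2s^2))$. This function and all its partial derivatives are bounded when $s$ stays in a compact subset of $(0,\infty)$. The pair $(\widehat v,\widehat s)=(\X\hb,\widehat\sigma_\alpha)$ maximizes
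\[
J(v,s)=J_0(v,s)+\sum_{i\in S}q(e_i-v_i,s),\qquad J_0(v,s)=\sum_i\delta_iq(z_i-v_i,s),
\]
over $v\in V$ and $s\ge\sigma_0$. A Gaussian integral gives
\begin{equation}\label{eq:mean}
Eq(z_i-t,s)=\mu(s)\{1-\rho_s(t)\},\qquad\mu(s)=\frac{s^{1-a}}{\sqrt{s^2+\alpha}},\qquad\rho_s(t)=\rho\Big(t\sqrt{\frac{\alpha}{s^2+\alpha}}\Big).
\end{equation}
Since $(\log\mu)'(s)=a(1-s^2)/\{s(s^2+\alpha)\}$, the function $\mu$ has its unique maximum at $s=1$, and $\mu''(1)<0$. The assumption $\varepsilon<\varepsilon_\alpha$ reads
\begin{equation}\label{eq:margin}
\varepsilon\sigma_0^{-a}<\kappa\mu(1).
\end{equation}

\paragraph{Step 1: consistency of the scale.} We have $J(\widehat v,\widehat s)\ge J_0(0,1)=n\kappa\mu(1)+o_P(n)$, while $J(v,s)\le ns^{-a}$. Choose $s_+\ge2$ with $s_+^{-a}<\kappa\mu(1)$. Then $\widehat s\le s_+$ with probability tending to one. Next,
\begin{equation}\label{eq:ulln}
\sup_{v\in V,\ \sigma_0\le s\le s_+}|J_0(v,s)-EJ_0(v,s)|=o_P(n).
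\end{equation}
Indeed, $q(t,s)=q(L\cl(t/L),s)+O(e^{-cL^2})$ for $L\ge1$, and $z-v$ ranges in a subspace of dimension at most $p+1$. For fixed $s$, symmetrization, F1 and F4 bound the expected supremum over $v$ by $CL\sqrt{(p+1)n}+Cne^{-cL^2}$. Since $p/n\to0$ and $q$ is Lipschitz in $s$, \eqref{eq:ulln} follows.

If $|e|\ge\Delta_n/2$ and $s,s'\in[\sigma_0,s_+]$, then
\[
q(e-t,s)\le s^{-a}\rho_{s'}(t)+Ce^{-c\Delta_n^2}\qquad\text{for all }t,
\]
as one sees by separating $|t|\le\Delta_n/4$ from $|t|>\Delta_n/4$. Let $|e_i'|\ge\Delta_n/2$ for $i\in S$. By \eqref{eq:goodS} and G2, uniformly in $u\in V$ and in $s$, $s'$ and $e'$,
\begin{equation}\label{eq:out}
\sum_{i\in S}q(e_i'-u_i,s)\le s^{-a}(\varepsilon+\eta_n)\sum_i\rho_{s'}(u_i)+o(1).
\end{equation}
Put $\theta=n^{-1}\sum_i\rho_s(v_i)\in[0,1]$. By \eqref{eq:goodS}, \eqref{eq:mean}, \eqref{eq:ulln} and \eqref{eq:out}, uniformly in $v$ and in $s\in[\sigma_0,s_+]$,
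\[
J(v,s)/n\le(1-\theta)\kappa\mu(s)+\theta\varepsilon\sigma_0^{-a}+o_P(1)\le\max\{\kappa\mu(s),\varepsilon\sigma_0^{-a}\}+o_P(1).
\]
In view of \eqref{eq:margin}, it follows that $\widehat s\to1$ and $J(\widehat v,\widehat s)/n\to\kappa\mu(1)$ in probability. Since $\mu(1)=(1+\alpha)^{-1/2}$, this also gives $\widehat\kappa_\alpha\to\kappa$.

\paragraph{Step 2: a root that is a Lipschitz function of the errors.} Let $\psi(t)=te^{-\alpha t^2/2}$, so that $|\psi'|\le1$. Put
\[
\gamma(t)=E\psi'(tz_1)=(1+\alpha t^2)^{-3/2},\qquad c_0=\kappa\gamma(2).
\]
Choose $A$ such that $|\psi'(x-t)-\psi'(x)|\le A|\cl(t)|$ for all $x$ and $t$. For $y\in\R^n$ and $v\in V$ define
\[
\Lambda(y,v)=\min_{u\in V,\ \|u\|=1}\sum_i\{\delta_i\psi'(y_i)-2A|\cl(v_i)|\}\,u_i^2.
\]
By \eqref{eq:lev}, $\Lambda$ is $C\sqrt h$-Lipschitz. Call $(y,v)$ \emph{regular} if $\Pi(\delta\psi(y-v))=0$ and $\Lambda(y,v)\ge c_0/4$.

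Let $(y,v)$ and $(y',v')$ be regular, and put $u=v'-v$. Up to an error of at most $|y_i-y_i'|$, the difference $\psi(y_i-v_i)-\psi(y_i'-v_i')$ equals
\[
\tfrac12\{\psi(y_i-v_i)-\psi(y_i-v_i')\}+\tfrac12\{\psi(y_i'-v_i)-\psi(y_i'-v_i')\}.
\]
By the mean value theorem, the product of this expression with $u_i$ is at least
\[
\big\{\tfrac12\psi'(y_i)+\tfrac12\psi'(y_i')-A|\cl(v_i)|-A|\cl(v_i')|\big\}\,u_i^2.
\]
Multiplying by $\delta_i$, summing and using the two equations, we get
\[
0\ge\tfrac12\{\Lambda(y,v)+\Lambda(y',v')\}\|u\|^2-\|u\|\|y-y'\|.
\]
Thus $\|v-v'\|\le(4/c_0)\|y-y'\|$.

Let $G$ be the set of the $y$ that belong to a regular pair. It is closed and symmetric, and on it $v$ is an odd Lipschitz function of $y$. For large $n$ we have $\Lambda(0,0)\ge\kappa-\eta_n\ge3c_0/4$, so $0\in G$. Extending the function by Kirszbraun's theorem and taking the odd part, we obtain an odd $(4/c_0)$-Lipschitz map $U:\R^n\to V$ such that $(y,U(y))$ is regular for $y\in G$.

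By \eqref{eq:lev}, each coordinate $U_i$ is $C\sqrt{h_i}$-Lipschitz. It is also odd, so F5 gives, uniformly in $t\in[0,2]$,
\begin{equation}\label{eq:U}
EU_i(tz)^2\le Ch_i,\qquad\max_i|U_i(tz)|=O_P(\sqrt{\log n}).
\end{equation}
Lemma~\ref{lem:dep}, Theorem~\ref{th:comp} and \eqref{eq:goodS} then give, again uniformly in $t$,
\begin{equation}\label{eq:small}
E\big\||\cl(U(tz))|\big\|_{\RP}\le C\sqrt h+C\chi^*\to0,\qquad E\|\delta\psi'(tz)-\kappa\gamma(t)\|_{\KL}\to0.
\end{equation}
Hence $P\{\Lambda(tz,U(tz))<3c_0/4\}\to0$ uniformly in $t\in[0,2]$.

It remains to show that $tz$ belongs to $G$. Let $G^\circ=\{y\in G:\Lambda(y,U(y))>c_0/4\}$. At a regular pair we have $\sum_i\delta_i\psi'(y_i-v_i)u_i^2\ge(c_0/4)\|u\|^2$ for $u\in V$. By the implicit function theorem, $G^\circ$ is open and $U$ is smooth on it.

Define $\Psi(y)=\Lambda(y,U(y))$ on $G$, and $\Psi(y)=c_0/4$ off $G$. Since $\Psi=c_0/4$ on the boundary of $G$, the function $\Psi$ is $C\sqrt h$-Lipschitz on $\R^n$. Thus, uniformly in $t\in[0,2]$,
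\[
\operatorname{Var}\Psi(tz)\le Ch,\qquad P\{c_0/4<\Psi(tz)<3c_0/4\}\to0.
\]
For large $n$ these two facts exclude $E\Psi(tz)=c_0/2$ for every $t\in[0,2]$. This mean is continuous in $t$ and is at least $3c_0/4$ at $t=0$, so it always exceeds $c_0/2$. By Chebyshev's inequality,
\begin{equation}\label{eq:inG}
\sup_{0\le t\le2}P(tz\notin G^\circ)\le Ch\to0.
\end{equation}

\paragraph{Step 3: linearization of the root.} We claim that, for any numbers $t=t_n\to1$ and unit vectors $w=w_n\in V$,
\begin{equation}\label{eq:lin}
\langle w,U(tz)\rangle=\frac{1}{\kappa\gamma(1)}\sum_i\delta_iw_i\psi(z_i)+o_P(1).
\end{equation}
Put $\bar w=w/(\kappa\gamma(t))$ and $R(y)=\langle w,U(y)\rangle-\langle\bar w,\delta\psi(y)\rangle$. This function is odd and $C$-Lipschitz.

On $G^\circ$ let $D=\diag(\delta\psi'(y-U(y)))$ and $D_0=\diag(\delta\psi'(y))$. Differentiating the equation $\Pi(\delta\psi(y-U(y)))=0$ gives $\nabla R=Dw'-D_0\bar w$, where $w'\in V$ solves $\Pi Dw'=w$. Since $\|w'-\bar w\|\le(4/c_0)\|w-\Pi D\bar w\|$, we obtain
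\[
\|\nabla R\|\le C\|\delta\psi'(y)-\kappa\gamma(t)\|_{\KL}+C\|(D-D_0)w\|.
\]
At $y=tz$, the first term is bounded and tends to zero in mean by \eqref{eq:small}. The second has mean square at most $C\sum_iw_i^2EU_i(tz)^2\le Ch$. Off $G^\circ$ the gradient is bounded, and \eqref{eq:inG} applies. So $ER(tz)^2\to0$ by F5. Finally,
\[
E\langle w,\delta\psi(tz)-\delta\psi(z)\rangle^2\le(t-1)^2,
\]
which proves \eqref{eq:lin}.

\paragraph{Step 4: a deterministic scale.} For $s\in[1/2,2]$, the function
\[
s\mapsto n^{-1}\sum_i\delta_i\,E\,(\partial_sq)\big(z_i-sU_i(z/s),s\big)
\]
is continuous. By \eqref{eq:goodS} and \eqref{eq:U} it converges uniformly to $\kappa\mu'(s)$. For large $n$ it therefore has a zero $s_n$, and $s_n\to1$. Put
\[
\widetilde v=s_nU(z/s_n),\qquad\zeta=z-\widetilde v.
\]
Both are odd $C$-Lipschitz functions of $z$. The derivative $(\partial_sJ_0)(\widetilde v,s_n)$ has mean zero and is $C\sqrt n$-Lipschitz in $z$, so it is $O_P(\sqrt n)$. By \eqref{eq:U} and the law of large numbers, $n^{-1}(\partial_s^2J_0)(\widetilde v,s_n)\to\kappa\mu''(1)<0$ in probability. The third derivative is $O(n)$. With $d_n=\sqrt n\,|\widehat s-s_n|$, Step 1 and Taylor's formula give, with probability tending to one,
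\begin{equation}\label{eq:scale}
J_0(\widetilde v,\widehat s)-J_0(\widetilde v,s_n)\le O_P(1)\,d_n-cd_n^2.
\end{equation}

\paragraph{Step 5: an expansion over the whole parameter space.} We claim that, uniformly in $u\in V$,
\begin{equation}\label{eq:global}
J_0(\widetilde v+u,\widehat s)-J_0(\widetilde v,\widehat s)=-\kappa\mu(1)\sum_i\rho_1(u_i)+o_P(1)\big\{N(u)+d_n\sqrt{N(u)}\big\}.
\end{equation}
Write $q'$ for the derivative of $q$ in its first argument, and define
\[
B(x,t,s)=q(x-t,s)-q(x,s)+q'(x,s)\tanh t,\qquad\xi(s)=\delta\,q'(\zeta,s).
\]
The left side of \eqref{eq:global} equals
\[
\sum_i\delta_iB(\zeta_i,u_i,\widehat s)-\langle\xi(\widehat s),\tanh u\rangle.
\]

\emph{The first term.} For $s\in[1/2,2]$, the quantities $|B|$, $|\partial_xB|$ and $|\partial_sB|$ are at most $C\min(t^2,1)$. By \eqref{eq:equiv} and \eqref{eq:small}, replacing $(\zeta_i,\widehat s)$ by $(z_i,1)$ therefore costs at most
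\[
C\big\{|\widehat s-1|+\big\||\cl(\widetilde v)|\big\|_{\RP}\big\}N(u)=o_P(1)N(u).
\]
Fix $L$. For a suitable constant $C_L$, the functions
\[
t\mapsto\delta_i1\{|z_i|\le L\}B(z_i,t,1)/C_L
\]
belong to $\mathcal F$ and have derivative zero at the origin. We symmetrize these terms and apply Theorem~\ref{th:gen} conditionally on $z$. The remaining terms are bounded by $C1\{|z_i|>L\}\min(u_i^2,1)$, to which F1 applies. This gives
\[
E\sup_{u\in V\setminus\{0\}}\frac{|\sum_i\delta_i\{B(z_i,u_i,1)-EB(z_i,u_i,1)\}|}{N(u)}\le CC_L\chi^{1/6}+C\{P(|z_1|>L)+\chi^*\}.
\]
Letting $n\to\infty$ and then $L\to\infty$ shows that the left side tends to zero. By \eqref{eq:mean} and symmetry, $EB(z_i,t,1)=-\mu(1)\rho_1(t)$. In view of \eqref{eq:goodS}, the first term equals $-\kappa\mu(1)\sum_i\rho_1(u_i)+o_P(1)N(u)$.

\emph{The second term.} The vectors $\xi_0=\xi(s_n)$ and $\xi_1=(\partial_s\xi)(s_n)$ are odd $C$-Lipschitz functions of $z$ with bounded coordinates. In particular they are centred. Lemma~\ref{lem:dep} and Theorem~\ref{th:gen}, with $F_i=\tanh/C$, show that
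\[
\langle\xi_j,\tanh u\rangle=\langle\Pi\xi_j,u^\flat\rangle+o_P(1)N(u),\qquad j=0,1,
\]
uniformly in $u\in V$. Now $\xi_0$ is a multiple of $\delta\psi(\zeta/s_n)$, so by \eqref{eq:inG} we have $\Pi\xi_0=0$ with probability tending to one. Applying F5 along an orthonormal basis of $V$ gives $E\|\Pi\xi_1\|^2\le Cp=o(n)$. Moreover, $\|u^\flat\|\le4\sqrt{N(u)}$ and $\|\tanh u\|_1\le\sqrt{nN(u)}$. Expanding $\xi(\widehat s)$ around $s_n$, we obtain
\[
|\langle\xi(\widehat s),\tanh u\rangle|\le o_P(1)N(u)+|\widehat s-s_n|\,o_P(\sqrt n)\sqrt{N(u)}+C(\widehat s-s_n)^2\sqrt{nN(u)}.
\]
This proves \eqref{eq:global}.

\paragraph{Step 6: conclusion.} Let $u=\widehat v-\widetilde v$. By \eqref{eq:U} and G2, with probability tending to one $|e_i-\widetilde v_i|\ge\Delta_n/2$ for all $i\in S$. We add \eqref{eq:global} and \eqref{eq:out}, the latter with $e'=e-\widetilde v$, $s=\widehat s$ and $s'=1$. By \eqref{eq:margin} and \eqref{eq:equiv},
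\begin{equation}\label{eq:final}
J(\widehat v,\widehat s)\le J_0(\widetilde v,\widehat s)-cN(u)+o_P(1)(1+d_n^2)
\end{equation}
with probability tending to one.

The left side is at least $J_0(\widetilde v,s_n)$, so \eqref{eq:scale} and \eqref{eq:final} give $d_n=O_P(1)$. It is also at least $J_0(\widetilde v,\widehat s)$, so \eqref{eq:final} now gives $N(u)=o_P(1)$. Since $N(u)<1$ implies $N(u)=\|u\|^2$, we have shown that
\[
\|\widehat v-\widetilde v\|\to0\quad\text{in probability}.
\]
The same argument, with $J_0$ in place of $J$, applies to $\X\hb^{\,\circ}$. This proves statement 2. Statement 1 follows from Step 1 and from $E\|\widetilde v\|^2\le C\sum_ih_i=Cp$.

Every unit linear combination of the vector in statement 3 has the form $\langle w,\widehat v\rangle$, with $w\in V$ and $\|w\|=1$. By \eqref{eq:lin} it equals
\[
(\kappa\gamma(1))^{-1}\sum_i\delta_iw_i\psi(z_i)+o_P(1).
\]
The summands are independent, centred and bounded by $C\sqrt h$. Also $\sum_i\delta_iw_i^2\to\kappa$ and $E\psi(z_1)^2=(1+2\alpha)^{-3/2}$. Lindeberg's theorem gives the limit $N(0,c_\alpha/\kappa)$, and the Cram\'er--Wold device completes the proof. \qed

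\subsection{Proof of Theorem \ref{th:iff}}

Theorem~\ref{th:main} holds along arbitrary sequences of sets in $\mathcal S_n$, parameters, contrasts and gross errors. Together with P\'olya's theorem, it shows that (a) implies (b). Letting $\alpha\to0$ shows that (b) implies (c).

Assume (c), and let $\boldsymbol T_n$ be uniformly normal with variance factor $\nu$. For $S\in\mathcal S_n$, let
\[
\lambda(S)=\min\{\|w_{S^c}\|^2:w\in V,\ \|w\|=1\},
\]
and let $w$ attain the minimum. Put $\boldsymbol c=\X^Tw$, and define $\boldsymbol b$ by $\X\boldsymbol b=\sigma w$. Then $\boldsymbol c^T(\X^T\X)^{-1}\boldsymbol c=1$ and $\boldsymbol c^T\boldsymbol b=\sigma$.

Compare $\bb=\boldsymbol0_p$ with $\bb=\boldsymbol b$, setting $Y_i=\sigma(\Delta_n+1)$ for $i\in S$ in both cases. Since $|w_i|\le1$, both choices satisfy G2. The total variation distance between the two laws of the data is $2\Phi(\sqrt{\lambda(S)}/2)-1$. On the other hand, the two probabilities of the event $\{\boldsymbol c^T\boldsymbol T_n\le\sigma/2\}$ differ by $2\Phi(1/(2\sqrt\nu))-1+o(1)$. Hence $\lambda(S)\ge1/\nu-o(1)$ uniformly on $\mathcal S_n$.

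Let $\Gamma(y)$ be the positive part of $\max\{\sum_iy_iw_i^2:w\in V,\ \|w\|=1\}$. This function is convex, and $\Gamma(1_S-\varepsilon)=(1-\varepsilon-\lambda(S))_+\le1$. For every $\eta>0$ we can take $1/\nu\ge(1-\varepsilon)/(1+\eta)$. Therefore $E\Gamma(1_S-\varepsilon)\to0$.

Finally, generate $S$ from $\omega$ by including each $i$ with $\omega_i=1$ independently with probability $2\varepsilon$, and no other index. This gives the law in G1, and $E[1_S-\varepsilon\mid\omega]=\varepsilon\omega$. By Jensen's inequality,
\[
\chi_n\le E\Gamma(\omega)+E\Gamma(-\omega)\le\frac2\varepsilon\,E\Gamma(1_S-\varepsilon)\to0,
\]
which is (a). \qed

\subsection{Proof of Theorem \ref{th:break}}

We use the notation of the proof of Theorem~\ref{th:main}. The bound \eqref{eq:ulln} requires only $p/n\to0$, and it is uniform in $S$. With \eqref{eq:mean} and the choice of $s_+$, it gives
\[
\sup_{v\in V,\ s\ge\sigma_0}J_0(v,s)\le n\kappa\mu(1)+o_P(n).
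\]
Inequality \eqref{eq:margin} is now reversed. So, with probability tending to one, this supremum is strictly less than $|S|\sigma_0^{-a}$.

On this event choose $u\in V$ with no zero coordinate, and put $e_i=tu_i$ for $i\in S$. Condition G2 holds for large $t$. We have $J(\widehat v,\widehat s)\ge J(tu,\sigma_0)\ge|S|\sigma_0^{-a}$, which bounds $\widehat s$ uniformly in $t$. If $\widehat v$ were bounded along a sequence $t\to\infty$, the terms of $J(\widehat v,\widehat s)$ indexed by $S$ would tend to zero. This contradicts the bound on $J_0$. \qed

\subsection{Proof of Theorem \ref{th:wald}}

We can write $W_n=\{1+o_P(1)\}\|\boldsymbol Z_n+\boldsymbol d_n\|^2$, where $\boldsymbol Z_n$ converges in law to $N(\boldsymbol0_r,\boldsymbol I_r)$, by statements 1 and 3 of Theorem~\ref{th:main}. The vector $\boldsymbol d_n$ is deterministic, with $\|\boldsymbol d_n\|^2\to(1-\varepsilon)\lambda/c_\alpha$, and it is zero under $H_0$. Slutsky's theorem, applied along subsequences on which $\boldsymbol d_n$ converges, gives the result. \qed

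\begin{thebibliography}{99}
\bibitem{BL} Bednorz, W. and Lata\l a, R. (2014). On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180, 1167--1203.
\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{Bro} Broniatowski, M., Toma, A. and Vajda, I. (2012). Decomposable pseudodistances and applications in statistical estimation. \emph{J. Statist. Plann. Inference} 142, 2574--2585.
\bibitem{CJP} Castilla, E., Jaenada, M. and Pardo, L. (2021). Estimation and testing on independent not identically distributed observations based on R\'enyi's pseudodistances. arXiv:2102.12282.
\bibitem{CS} Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 387--421.
\bibitem{CWW} Clarkson, K. L., Wang, R. and Woodruff, D. P. (2019). Dimensionality reduction for Tukey regression. \emph{Proceedings of ICML}.
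\bibitem{Cohen} Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. \emph{Proceedings of ITCS}.
\bibitem{DK} Dai, F. and Kosov, E. (2026). Empirical approximation of $L_p$ norms for $p\in(0,2)$. arXiv:2611.05930.
\bibitem{DKT} Dai, F., Kosov, E. and Temlyakov, V. (2022). Some improved bounds in sampling discretization of integral norms. arXiv:2208.09762.
\bibitem{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.\ 1, 317--366.
\bibitem{EST} Easo, P., Severo, F. and Tassion, V. (2024). Counting minimal cutsets and $p_c<1$. arXiv preprint.
\bibitem{FE} Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{J. Multivariate Anal.} 99, 2053--2081.
\bibitem{GB} Ghosh, A. and Basu, A. (2013). Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. \emph{Electron. J. Stat.} 7, 2420--2456.
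\bibitem{Huber} Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 799--821.
\bibitem{JLLS} Jambulapati, A., Lee, J. R., Liu, Y. P. and Sidford, A. (2024). Sparsifying generalized linear models. \emph{Proceedings of STOC}.
\bibitem{Jones} Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \emph{Biometrika} 88, 865--873.
\bibitem{KF} Kanamori, T. and Fujisawa, H. (2015). Robust estimation under heavy contamination using unnormalized models. \emph{Biometrika} 102, 559--572.
\bibitem{KMB} Kuchibhotla, A. K., Mukherjee, S. and Basu, A. (2019). Statistical inference based on bridge divergences. \emph{Ann. Inst. Statist. Math.} 71, 627--656.
\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{LBE} Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probab. Theory Related Fields} 172, 983--1079.
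\bibitem{Mammen} Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. \emph{Ann. Statist.} 17, 382--400.
\bibitem{MBM} Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2747--2774.
\bibitem{Pisier} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.
\bibitem{Portnoy} Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. \emph{Ann. Statist.} 13, 1403--1417.
\bibitem{Rud} Rudelson, M. (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164, 60--72.
\bibitem{Tal90} Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108, 363--369.
\bibitem{Tal95} Talagrand, M. (1995). Embedding subspaces of $L_p$ in $\ell_p^N$. In \emph{Geometric Aspects of Functional Analysis (Israel, 1992--1994)}. Birkh\"auser.
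\bibitem{TalBook} Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.
\bibitem{Tropp} Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.
\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{YM} Yohai, V. J. and Maronna, R. A. (1979). Asymptotic behavior of M-estimators for the linear model. \emph{Ann. Statist.} 7, 258--268.
\end{thebibliography}

\end{document}
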